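# Optimal Complexity of Methods with Prescribed Coefficients for Nonsmooth Convex Optimization with Fixed Point Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast a sum of $I\ge2$ Lipschitz convex functions can be minimized over the common fixed points of $I$ firmly nonexpansive mappings by a method whose coefficients are fixed before the run. Such a method may form arbitrary linear combinations of values of the mappings, subgradients, and projections onto given convex bounding sets, of which it knows only a radius $R$. Each of the $I$ users outputs an estimate. We show that, in normalized units and unrestricted dimension, objective error $\varepsilon\le1/50$ and residual $\delta\le1/50$ cost
$$\Theta\left(\frac{I\min\{R,1/\varepsilon\}}{\varepsilon\delta^2}+\frac1{\varepsilon^2}\right)$$
evaluations. Iiduka's incremental subgradient method, with a constant step size and averaging, attains this bound. For fixed $I$ and finite $R$, the best rate after $K$ evaluations is thus $K^{-1/3}$, whatever step sizes, momentum, or anchoring are prescribed. In contrast, one data-dependent choice of averaging weights gives $K^{-1/2}$ up to a logarithmic factor. We also prove a sharp bound of the same type for smooth simple bilevel optimization.

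**Keywords:** adaptivity; fixed point; incremental subgradient method; lower complexity bound; nonexpansive mapping; simple bilevel optimization

**AMS Subject Classification:** 65K05; 90C25; 90C60

## 1. Introduction

Many algorithms for convex optimization over fixed point sets use parameter sequences that are chosen in advance [7, 8, 16]. This is attractive in a network, since the users need not coordinate any decisions during the run. We ask what this convenience costs.

The problem studied here is posed in a real Hilbert space $H$. User $i\in\mathcal I:=\{1,\dots,I\}$ holds a convex function $f^{(i)}$ and a firmly nonexpansive mapping $T^{(i)}$, and the users wish to
$$\text{minimize } f(x):=\sum_{i\in\mathcal I}f^{(i)}(x)\ \text{ subject to } x\in\bigcap_{i\in\mathcal I}\operatorname{Fix}\big(T^{(i)}\big).\tag{1}$$

Iiduka [7] extended the incremental subgradient method [11] to problem (1). Each user in turn takes a subgradient step, applies its mapping with a relaxation, and projects onto a bounding set. For a constant step size $\lambda$, Theorem 3.1 in [7] bounds the limit inferior of the squared residuals by $O(\lambda)$. Under a further assumption, it bounds that of the objective error by $O(\sqrt\lambda)$. A small step size therefore favors feasibility, but it slows progress on the objective. One might hope to remove this conflict by a better schedule, an inertial term, or a Halpern-type anchor.

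For the two ingredients of (1) taken separately, prescribing the coefficients costs nothing. The subgradient method attains the optimal order $\varepsilon^{-2}$ [12, Section 3.2]. Halpern's iteration attains the optimal order $\delta^{-1}$ for the residual of one mapping, even with the exact constant [9, 13, 17]. These results give the additive lower bound $\Omega(\varepsilon^{-2}+\delta^{-1})$ for (1). On the other hand, the upper bounds for regularized methods in hierarchical optimization trade one accuracy against the other [5, 10, 15].

Methods with prescribed coefficients are the *fixed-step* methods of Drori and Teboulle [6] and are close to the *oblivious* methods of Arjevani and Shamir [1]. The latter authors showed that oblivious methods lose acceleration when the strong convexity parameter is withheld. In our setting, the method knows every parameter of the problem class.

Our lower bound joins two ideas. The first is the classical chain construction, in which each evaluation reveals one new coordinate [12, 13]. The second is a rescaling argument. If two coordinates evolve independently of the rest during the run, then a prescribed method cannot react to their scale. The unrevealed part of the chain allows us to move the solution in those coordinates, so that the behavior required at one scale is forbidden at another.

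We make three contributions. The first is a lower bound that is multiplicative in the two accuracies and holds for all prescribed methods with at least two users (Theorem 3.1). The second is a matching analysis of the averaged method of [7], which determines the complexity up to absolute constants (Theorem 3.2 and Corollary 3.1). The third is a polynomial separation between prescribed and adaptive methods. When the radius of the bounding sets is fixed, it suffices to let the final averaging weights depend on the data (Theorem 3.3).

Section 2 defines the instances and the methods. Section 3 proves the three results. Section 4 applies the rescaling argument to simple bilevel optimization, and Section 5 summarizes the findings.

## 2. Preliminaries

### 2.1 *Nonexpansivity and known results*

We write $B(0;R)$ for the closed ball of radius $R$ about the origin, with $B(0;\infty):=H$, and $P_C$ for the metric projection onto a nonempty closed convex set $C$. In $\mathbb R^m$, we put $V_l:=\operatorname{span}\{e_1,\dots,e_l\}$ and $V_0:=\{0\}$.

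A mapping is *nonexpansive* if it is $1$-Lipschitz. A mapping $T$ is *firmly nonexpansive* if
$$\|Tx-Ty\|^2+\|(x-Tx)-(y-Ty)\|^2\le\|x-y\|^2\quad(x,y\in H).$$

**Proposition 2.1** [3, Chapters 4 and 18]

(i) *$T$ is firmly nonexpansive if and only if $2T-\mathrm{Id}$ is nonexpansive. In that case, $A:=\mathrm{Id}-T$ satisfies $\|Ax-Ay\|^2\le\langle Ax-Ay,x-y\rangle$, and so $A$ is nonexpansive.*

(ii) *$P_C$ is firmly nonexpansive. So is $\mathrm{Id}-\nabla\varphi$ when $\varphi$ is convex and $\nabla\varphi$ is $1$-Lipschitz.*

**Proposition 2.2** [4, Theorem 4.4] *Let $\Phi$ be a convex function with an $L$-Lipschitz gradient on a Euclidean space, and let $\hat x$ minimize $\Phi$ over a closed convex set $C$. After $N\ge1$ steps from the origin, FISTA with step size $1/L$ returns $z\in C$ with $\Phi(z)-\Phi(\hat x)\le2L\|\hat x\|^2/(N+1)^2$.*

### 2.2 *Assumptions, methods, and main problem*

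Fix $I$ and $R\in[1,\infty]$. An *instance* consists of a real Hilbert space $H$ and data with the following properties.

**Assumption 2.1** For all $i\in\mathcal I$:

- (A1) $X^{(i)}\subset B(0;R)$ is closed and convex, and $P^{(i)}:=P_{X^{(i)}}$;
- (A2) $T^{(i)}\colon H\to H$ is firmly nonexpansive and $\operatorname{Fix}(T^{(i)})\subset X^{(i)}$;
- (A3) $f^{(i)}\colon H\to\mathbb R$ is convex and $(1/I)$-Lipschitz, and $g^{(i)}$ is a selection of $\partial f^{(i)}$;
- (A4) problem (1) has a solution $x^\star$ with $\|x^\star\|\le1$.

This is a quantitative version of the setting of [7]. The origin is the initial point, and the constants in (A3) and (A4) fix the units. We put $f^\star:=f(x^\star)$ and $A^{(i)}:=\mathrm{Id}-T^{(i)}$.

User $i$ outputs $z^{(i)}\in H$. For $z=(z^{(i)})_{i\in\mathcal I}$, with $z^{(I+1)}:=z^{(1)}$, define
$$F(z):=\sum_{i\in\mathcal I}f^{(i)}(z^{(i)}),\qquad D(z):=\sum_{i\in\mathcal I}\|A^{(i)}z^{(i)}\|^2+\sum_{i\in\mathcal I}\|z^{(i)}-z^{(i+1)}\|^2 .$$
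The two sums in $D$ correspond to those estimated in [7, Theorem 3.1(i)]. We call $z$ an *$(\varepsilon,\delta)$-solution* if $F(z)\le f^\star+\varepsilon$ and $D(z)\le\delta^2$. Throughout, $\varepsilon,\delta\in(0,1/50]$ and
$$M:=\min\{R,1/\varepsilon\}\ge1 .$$

A single common output is the special case $z^{(1)}=\dots=z^{(I)}$. Conversely, for any $z$, the number $r:=\max_i\|z^{(i)}-z^{(1)}\|$ satisfies
$$r^2\le I\sum_{i<I}\|z^{(i)}-z^{(i+1)}\|^2,\qquad f(z^{(1)})\le F(z)+r,\qquad\sum_{i\in\mathcal I}\|A^{(i)}z^{(1)}\|^2\le2I^2D(z),\tag{2}$$
by the Cauchy–Schwarz inequality, (A3), and the nonexpansivity of $A^{(i)}$.

**Definition 2.1** A *prescribed method with $K$ evaluations* computes
$$y_k:=O_k\Big(\sum_{l<k}c_{kl}\,y_l\Big)\quad(k=1,\dots,K),\qquad z^{(i)}:=\sum_{l\le K}d_{il}\,y_l\quad(i\in\mathcal I),$$
where each $O_k$ is one of the symbols $T^{(i)},P^{(i)},g^{(i)}$ $(i\in\mathcal I)$. The symbols and the real numbers $c_{kl},d_{il}$ may depend on $I,R,\varepsilon,\delta$, but not on the instance. Steps with $O_k=T^{(i)}$ for some $i$ are called *mapping evaluations*.

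The coefficients may have any sign and size, and memory and communication are unrestricted. The definition covers incremental, parallel, hybrid steepest descent, anchored, and inertial schemes whose parameters are scheduled in advance. It does not cover step sizes computed from norms or inner products, or projections onto additional sets chosen by the method.

**Problem 2.1** *Determine the least number $K^\star$ of evaluations with which a prescribed method returns an $(\varepsilon,\delta)$-solution on every instance.*

## 3. Complexity of Prescribed Methods

The following is Algorithm 3.1 of [7] with relaxation parameter $1/2$ and a constant step size, to which we add an averaging step.

**Algorithm 3.1**

*Step 0.* Choose $\lambda>0$ and a number $n$ of cycles. Put $x_0:=0$.

*Step 1.* For $k=0,\dots,n-1$, put $x_k^{(0)}:=x_k$, compute
$$x_k^{(i)}:=P^{(i)}\Big(\tfrac12x_k^{(i-1)}+\tfrac12T^{(i)}\big(x_k^{(i-1)}-\lambda g^{(i)}(x_k^{(i-1)})\big)\Big)\quad(i=1,\dots,I),\tag{3}$$
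and put $x_{k+1}:=x_k^{(I)}$.

*Step 2.* User $i$ outputs $z^{(i)}:=\frac1n\sum_{k<n}x_k^{(i-1)}$.

This is a prescribed method with $3In$ evaluations.

### 3.1 *Lower bound*

We begin with the rescaling argument.

**Lemma 3.1** *Let $H=\mathbb R^m\times\mathbb R^{m'}$, $N<m$, and $\beta,\rho>0$. Suppose that*
$$T^{(i)}(v,\xi)=\big(U^{(i)}(v),W^{(i)}\xi\big)\quad\text{whenever }v\in V_N,$$
*where $W^{(i)}$ is linear and $U^{(i)}(V_l)\subset V_{l+1}$ for $l<N$. For $t>0$, complete the data by*
$$f^{(i)}(v,\xi):=\frac{t\xi_1}{I},\qquad X^{(i)}:=C_t:=[-\beta,\beta]^m\times[-t\rho,t\rho]^{m'}.\tag{4}$$
*Then a prescribed method with at most $N$ mapping evaluations returns $z^{(i)}=(v^{(i)},t\xi^{(i)})$, where $v^{(i)}\in V_N$ and $\xi^{(i)}$ do not depend on $t$.*

*Proof.* Say that a vector depending on $t$ has *level $l$* if it equals $(v,t\xi)$ with $v\in V_l$ and $\xi$ independent of $t$. Linear combinations with fixed coefficients preserve level $l$. Every subgradient equals $(0,te_1/I)$ and has level $0$. The projection onto $C_t$ clips each coordinate separately, so it preserves level $l$. For $l<N$, the mapping $T^{(i)}$ sends level $l$ to level $l+1$. By induction, all vectors computed with at most $l\le N$ mapping evaluations have level $l$. ∎

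**Theorem 3.1** *Let $I\ge2$ and $N:=\lfloor2^{-17}IM/(\varepsilon\delta^2)\rfloor$.*

(i) *There are two instances in $\mathbb R^{2N+2}$ such that every prescribed method with at most $N$ mapping evaluations fails to return an $(\varepsilon,\delta)$-solution on at least one of them. The instances share the same affine mappings $T^{(i)}$, their objectives are linear, and their bounding sets are boxes.*

(ii) *A prescribed method that returns an $(\varepsilon,\delta)$-solution on every instance evaluates at least $\varepsilon^{-2}-1$ subgradients.*

Part (ii) is the classical bound [12, Section 3.2], included for completeness. Part (i) replaces the order $\delta^{-1}$ supplied by [13] with $IM\varepsilon^{-1}\delta^{-2}$, and it places no limit on the number of projections and subgradients. Unlike the bound in [13], it does not extend to adaptive methods, as Theorem 3.3 will show.

*Proof.* (i) Since $2\cdot50^3>2^{17}$, we have $N\ge1$. Put
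$$m:=2N,\quad\beta:=\frac1{2\sqrt m},\quad q:=\sqrt{1-\frac1m},\quad\rho:=\frac M8,\quad\gamma:=\sqrt{\frac{4\varepsilon}\rho},\quad\mu:=\frac{36\delta^2}{I\rho^2}.$$
From $\rho\ge1/8$, $I\ge2$, and $\varepsilon,\delta\le1/50$, we obtain $\gamma<1$ and $\mu<1/2$.

*The mappings.* Let $Z(v_1,\dots,v_m):=(0,v_1,\dots,v_{m-1})$, and define
$$v^\star:=\beta(1,q,\dots,q^{m-1}),\qquad\ell(v):=\frac1{\sqrt N}\sum_{j>N}v_j .$$
Then $|\ell(v)|\le\|v\|$, and $\ell$ vanishes on $V_N$. Since $q^{2(m-1)}\ge1/e$, we have $\ell(v^\star)\ge1/(2\sqrt{2e})>1/5$. Hence $\kappa:=\gamma\rho/\ell(v^\star)$ satisfies $\kappa^2\le100\varepsilon\rho$, and the choice of $N$ gives
$$2\mu\kappa^2\le\frac{57600\,\varepsilon\delta^2}{IM}\le\frac1{2N}=\frac1m.\tag{5}$$

For $x=(v,h,w)\in\mathbb R^m\times\mathbb R^2$, write $d:=h+\kappa\ell(v)$ and set
$$S^{(i)}(x):=\big(\beta e_1+qZv,\ \ h-\mu d,\ \ (-1)^i\sqrt\mu\,d\big),\qquad T^{(i)}:=\tfrac12(\mathrm{Id}+S^{(i)}).$$
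Using $h=d-\kappa\ell(v)$, then maximizing over $d$, and finally applying $\mu<1/2$ and (5), we find
$$\begin{aligned}(h-\mu d)^2+\mu d^2&=h^2-\mu(1-\mu)d^2+2\mu\kappa\ell(v)d\\&\le h^2+\frac{\mu\kappa^2}{1-\mu}\,\ell(v)^2\le h^2+\frac{\|v\|^2}m.\end{aligned}$$
Also, $\|qZv\|^2\le(1-1/m)\|v\|^2$. Thus the linear part of the affine mapping $S^{(i)}$ has norm at most one, and $T^{(i)}$ is firmly nonexpansive.

The equation $S^{(i)}(x)=x$ is equivalent to $v=v^\star$, $d=0$, and $w=0$. So each $T^{(i)}$ has the unique fixed point
$$x^\star=(v^\star,-\gamma\rho,0),\qquad\|x^\star\|^2\le\tfrac14+4\varepsilon\rho\le\tfrac34 .$$

*The instances.* Take the data (4) with $\xi=(h,w)$, once with $t=1$ and once with $t=\gamma$. Both boxes contain $x^\star$, and their points have squared norm at most $1/4+2\rho^2\le9R^2/32$. Hence Assumption 2.1 holds in both cases.

Because $\ell$ vanishes on $V_N$, Lemma 3.1 applies. The outputs are therefore $z^{(i)}=(v^{(i)},th_i,tw_i)$, with $h_i$ and $w_i$ independent of $t$. Let $\theta:=\frac1I\sum_ih_i$.

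*Case 1: $\theta\ge-\rho/2$.* On the instance $t=\gamma$,
$$F(z)-f^\star=\gamma^2(\theta+\rho)\ge\frac{\gamma^2\rho}2=2\varepsilon>\varepsilon .$$

*Case 2: $\theta<-\rho/2$.* On the instance $t=1$, the last coordinate of $A^{(i)}z^{(i)}$ is $r_i:=\frac12\big(w_i-(-1)^i\sqrt\mu\,h_i\big)$. For $i<I$,
$$(-1)^i\sqrt\mu\,(h_i+h_{i+1})=(w_i-w_{i+1})-2r_i+2r_{i+1}.$$
Apply the Cauchy–Schwarz inequality and add $\mu(h_i-h_{i+1})^2\le9(h_i-h_{i+1})^2$. This gives
$$2\mu(h_i^2+h_{i+1}^2)\le9\big(\|z^{(i)}-z^{(i+1)}\|^2+r_i^2+r_{i+1}^2\big).$$
Since $I\ge2$, summation over $i<I$ yields $2\mu\sum_ih_i^2\le18D(z)$. Consequently,
$$D(z)\ge\frac{\mu I\theta^2}9>\frac{\mu I\rho^2}{36}=\delta^2 .$$

(ii) Let $m:=\lceil\varepsilon^{-2}\rceil-1$, $X^{(i)}:=[-m^{-1/2},m^{-1/2}]^m$, $T^{(i)}:=P^{(i)}$, and $f^{(i)}(x):=\frac1I\max_jx_j$. Let $g^{(i)}(x):=e_j/I$, where $j$ is the least maximizing index. The projections preserve $V_l$, and $g^{(i)}(V_l)\subset V_{l+1}$ for $l<m$. With fewer than $m$ subgradients, all outputs lie in $V_{m-1}$. Then $F(z)\ge0$, whereas $f^\star=-m^{-1/2}<-\varepsilon$. ∎

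**Remark 3.1** The proof of (i) has three further consequences.

(a) The two instances do not depend on the method. Suppose the symbols and coefficients are drawn at random, independently of the instance, with at most $N$ mapping evaluations. Then the method fails with probability at least $1/2$ on one of the two instances.

(b) Objective values at corresponding points of the two runs differ by the factor $\gamma^2$. The bound therefore persists if the method uses objective values through rules that are invariant under a common positive factor. Returning the iterate with the least objective value is such a rule.

(c) Consider the recursion (3) with any prescribed step sizes $\lambda_k\in(0,1/2]$ and any prescribed output. For this method the bound holds even when every $X^{(i)}$ is the ball $B(0;R)$.

To see this, replace $S^{(i)}$ by $P_{C_t}S^{(i)}$. A fixed point $x$ of the new mapping satisfies $\|x-x^\star\|^2\le\|x-x^\star\|^2-\|S^{(i)}x-x\|^2$, so $x=x^\star$. By induction, the argument of $P^{(i)}$ in (3) stays in the convex set $C_t+\{(0,h,0):-1/4\le h\le0\}$, which lies in $B(0;R)$. The projections onto the ball thus act as the identity, and the proof of Lemma 3.1 applies unchanged.

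### 3.2 *Constant step size with averaging*

The next lemma treats mixtures of several runs, so that it also serves subsection 3.3. Let
$$n\ge\frac2{I\varepsilon^2},\qquad\bar\lambda:=\frac2{\varepsilon n},\qquad\text{so that}\qquad\frac{\bar\lambda^2}I\le\frac2n.\tag{6}$$
Run Algorithm 3.1 for $n$ cycles with each of finitely many step sizes $\lambda_j\in(0,\bar\lambda]$. For the step of user $i$ in cycle $k$ of run $j$, write
$$u:=x_k^{(i-1)},\quad u^+:=x_k^{(i)},\quad b:=\lambda_jg^{(i)}(u),\quad y:=u-b,\quad a:=A^{(i)}y .$$
Then $u^+=P^{(i)}(u-\frac12(a+b))$. Let $p:=u-\frac12(a+b)-u^+$ be the displacement caused by the projection. Each run determines two observable numbers,
$$F_j:=\frac1n\sum_{k,i}f^{(i)}(u),\qquad\Psi_j:=\frac1n\sum_{k,i}\Big(\tfrac12\|a\|^2+\|p\|^2\Big).$$

**Lemma 3.2** *Under Assumption 2.1 and* (6), *the following hold.*

(i) *All iterates lie within distance $2M$ of $x^\star$. Moreover, $F_j\ge f^\star-2M$ and*
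$$\Psi_j+\lambda_j(F_j-f^\star)\le\frac2n .$$

(ii) *Let $z$ be the convex combination of the outputs of the runs with weights $\pi_j$. Put $\bar F:=\sum_j\pi_jF_j$, $\bar\Psi:=\sum_j\pi_j\Psi_j$, and $\Gamma:=\sum_j\pi_j\lambda_j(\bar F-F_j)$. Then*
$$F(z)\le\bar F,\qquad D(z)\le10\bar\Psi+6\Gamma+\frac{174M^2}n .$$

Since the residual need not be convex, part (ii) does not follow from Jensen's inequality alone. We test firm nonexpansivity at the mean, a device familiar from Baillon's nonlinear ergodic theorem [2].

*Proof.* Consider two steps of the same user, started from arbitrary pairs $(u,b)$ and $(u',b')$, and let $\Delta$ denote differences between them. Firm nonexpansivity of $P^{(i)}$ and the identity $\Delta u=\Delta y+\Delta b$ give
$$\begin{aligned}\|\Delta u^+\|^2+\|\Delta p\|^2&\le\big\|\Delta u-\tfrac12(\Delta a+\Delta b)\big\|^2\\&=\|\Delta u\|^2-\langle\Delta a,\Delta y\rangle-\langle\Delta b,\Delta u\rangle+\tfrac14\|\Delta a-\Delta b\|^2 .\end{aligned}$$
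Since $\|\Delta a\|^2\le\langle\Delta a,\Delta y\rangle$, it follows that
$$\|\Delta u^+\|^2\le\|\Delta u\|^2-\tfrac12\langle\Delta a,\Delta y\rangle-\|\Delta p\|^2-\langle\Delta b,\Delta u\rangle+\tfrac12\|\Delta b\|^2.\tag{7}$$

(i) By (3), one step increases the distance to $x^\star$ by at most $\|b\|/2\le\bar\lambda/(2I)$. That distance therefore never exceeds $1+1/\varepsilon$. By (A1), it never exceeds $1+R$ either. Hence it is at most $2M$, and (A3) gives $F_j\ge f^\star-2M$.

Now take $(u',b')=(x^\star,0)$ in (7). The subgradient inequality gives
$$\|u^+-x^\star\|^2\le\|u-x^\star\|^2-\tfrac12\|a\|^2-\|p\|^2-\lambda_j\big(f^{(i)}(u)-f^{(i)}(x^\star)\big)+\frac{\bar\lambda^2}{2I^2}.$$
Summing over $k$ and $i$, and using (A4) and (6), proves (i).

(ii) Choose a run $j$ with probability $\pi_j$ and a cycle $k\in\{0,\dots,n-1\}$ uniformly. Let $\mathbb E$ denote the corresponding finite average, and mark the quantities of user $i$ with the subscript $i$. Then $z^{(i)}=\mathbb Eu_i$, so convexity gives $F(z)\le\bar F$.

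Put $\bar y_i:=\mathbb Ey_i$ and $\sigma_i:=\mathbb E\langle a_i,y_i-\bar y_i\rangle$. For two independently chosen cycles,
$$\mathbb E\langle\Delta a_i,\Delta y_i\rangle=2\sigma_i,\qquad\mathbb E\|\Delta b_i\|^2\le\frac{2\bar\lambda^2}{I^2}.$$
The subgradient inequality and $f^{(i)}(z^{(i)})\le\mathbb Ef^{(i)}(u_i)$ give
$$\sum_i\mathbb E\langle\Delta b_i,\Delta u_i\rangle=2\sum_i\mathbb E\langle b_i,u_i-z^{(i)}\rangle\ge2\sum_i\mathbb E\Big[\lambda_j\big(f^{(i)}(u_i)-\mathbb Ef^{(i)}(u_i)\big)\Big]=-2\Gamma .$$
For any two runs $(x_k)$ and $(x'_k)$, cancellation of common terms shows that
$$\frac1{n^2}\sum_{k,k'=0}^{n-1}\Big(\|x_k-x'_{k'}\|^2-\|x_{k+1}-x'_{k'+1}\|^2\Big)\le\frac{(2n-1)(4M)^2}{n^2}\le\frac{32M^2}n .$$
Summing (7) over $i$ and averaging over the two cycles therefore yields
$$\sum_i\sigma_i\le2\Gamma+\frac{32M^2+2}n.\tag{8}$$

By Proposition 2.1(i),
$$\mathbb E\|a_i-A^{(i)}\bar y_i\|^2\le\mathbb E\langle a_i-A^{(i)}\bar y_i,\,y_i-\bar y_i\rangle=\sigma_i .$$
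Also, $\|z^{(i)}-\bar y_i\|\le\bar\lambda/I$, so $\|A^{(i)}z^{(i)}\|\le\|A^{(i)}\bar y_i-a_i\|+\|a_i\|+\bar\lambda/I$. Squaring, averaging, and using (6) and (8), we obtain
$$\sum_i\|A^{(i)}z^{(i)}\|^2\le3\sum_i\sigma_i+6\bar\Psi+\frac6n\le6\bar\Psi+6\Gamma+\frac{96M^2+12}n.\tag{9}$$

Finally, $z^{(i)}-z^{(i+1)}=\mathbb E[\frac12a_i+\frac12b_i+p_i]$ for $i<I$. For $i=I$, there is the additional term $\mathbb E[x_{k+1}-x_k]$, whose norm is at most $4M/n$. The squared norm of a sum of at most four vectors is at most four times the sum of their squared norms. Hence
$$\sum_{i<I}\|z^{(i)}-z^{(i+1)}\|^2\le4\bar\Psi+\frac{\bar\lambda^2}I,\qquad\sum_{i\le I}\|z^{(i)}-z^{(i+1)}\|^2\le4\bar\Psi+\frac{2+64M^2}n.\tag{10}$$
Adding (9) to the second inequality in (10) proves (ii). ∎

**Theorem 3.2** *Under Assumption 2.1, Algorithm 3.1 returns an $(\varepsilon,\delta)$-solution whenever*
$$n\ge\max\Big\{\frac{234M}{\varepsilon\delta^2},\ \frac2{I\varepsilon^2}\Big\},\qquad\lambda=\frac2{\varepsilon n}.$$
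*If also $n\ge2(I+1)/\varepsilon^2$, then the single point $z^{(1)}$ satisfies $f(z^{(1)})\le f^\star+2\varepsilon$ and $\sum_i\|A^{(i)}z^{(1)}\|^2\le2I^2\delta^2$.*

The limits inferior in [7, Theorem 3.1] may be approached along different subsequences. Theorem 3.2 controls both errors at one output and after a stated number of cycles. It also does not assume that $\|x_k^{(i-1)}-x_k^{(i)}\|$ converges.

*Proof.* Apply Lemma 3.2 to the single run $\lambda_0=\bar\lambda$, for which $\Gamma=0$. Part (i) gives $F_0-f^\star\le2/(n\bar\lambda)=\varepsilon$ and
$$\Psi_0\le\frac2n+2M\bar\lambda\le\frac{6M}{\varepsilon n}.$$
Since $M\le1/\varepsilon$, part (ii) gives $F(z)\le f^\star+\varepsilon$ and $D(z)\le234M/(\varepsilon n)\le\delta^2$.

For the last assertion, (2) and (10) give $r\le2\sqrt{I\Psi_0}+\bar\lambda\le\Psi_0/\bar\lambda+(I+1)\bar\lambda$. Therefore
$$f(z^{(1)})-f^\star\le F_0-f^\star+\frac{\Psi_0}{\bar\lambda}+(I+1)\bar\lambda\le2\varepsilon .$$
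The residual bound follows from (2). ∎

Theorems 3.1 and 3.2 together solve Problem 2.1.

**Corollary 3.1** *For $I\ge2$, $R\in[1,\infty]$, and $\varepsilon,\delta\in(0,1/50]$,*
$$K^\star=\Theta\left(\frac{I\min\{R,1/\varepsilon\}}{\varepsilon\delta^2}+\frac1{\varepsilon^2}\right)$$
*with absolute constants. If all users must output the same point, the same formula holds with constants depending on $I$.*

In [7], the projections $P^{(i)}$ serve to keep the iterates bounded. Corollary 3.1 shows that they also change the exponent. For fixed $I$ and $\delta=\varepsilon$, the complexity has order $\varepsilon^{-3}$ when $R$ is fixed and finite, and order $\varepsilon^{-4}$ when $R=\infty$.

### 3.3 *Data-dependent averaging*

We now keep every evaluation prescribed and let only the final weights depend on the data.

**Algorithm 3.2**

*Step 0.* Put $J:=\lceil\log_2(1/\varepsilon)\rceil$ and $\lambda_j:=2^{-j}\bar\lambda$ for $j=0,\dots,J$.

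*Step 1.* Run Algorithm 3.1 for $n$ cycles with each $\lambda_j$, and compute
$$L:=\max_j\Big\{F_j+\frac{\Psi_j-2/n}{\lambda_j}\Big\}.$$

*Step 2.* Choose the output as follows.

- (a) If $F_0\ge L$, return the output of run $0$.
- (b) If $F_j<L$ for all $j$, return the output of run $J$.
- (c) Otherwise, take $j$ with $F_j<L\le F_{j+1}$. Return the convex combination of the outputs of runs $j$ and $j+1$ for which $\bar F=L$.

**Theorem 3.3** *Under Assumption 2.1, Algorithm 3.2 with $n=\lceil\max\{234M^2/\delta^2,\,2/(I\varepsilon^2)\}\rceil$ returns an $(\varepsilon,\delta)$-solution. Its number of evaluations, including objective values, is*
$$O\left(\Big(\frac{IM^2}{\delta^2}+\frac1{\varepsilon^2}\Big)\log\frac1\varepsilon\right).$$

For fixed $I\ge2$, fixed finite $R$, and $\delta=\varepsilon$, this is $O(\varepsilon^{-2}\log(1/\varepsilon))$, against $\Omega(\varepsilon^{-3})$ for every prescribed method. The gain is not due to extra information in the objective values: on the instances of Theorem 3.1(i), one subgradient determines them all.

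Adaptive rules that avoid a product of accuracies are known for functional constraints, notably Polyak's switching rule [14] and the bisection scheme in [18]. Those rules steer the evaluations, whereas Algorithm 3.2 makes one decision after all evaluations are finished.

*Proof.* Lemma 3.2(i) shows that $L\le f^\star$. The definition of $L$ gives
$$0\le\Psi_j\le\frac2n+\lambda_j(L-F_j)\quad(j=0,\dots,J).\tag{11}$$

In case (a), $\Gamma=0$, and (11) gives $\Psi_0\le2/n$ and $F_0\le L+\varepsilon$.

In case (b), $\Gamma=0$ and $F_J<f^\star$. Since $\lambda_J\le2/n$, Lemma 3.2(i) gives $\Psi_J\le6M/n$.

In case (c), $\bar F=L$ means that $\pi_j(L-F_j)=\pi_{j+1}(F_{j+1}-L)$. From $\lambda_j=2\lambda_{j+1}$ and (11),
$$\Gamma=\pi_{j+1}\lambda_{j+1}(F_{j+1}-L)\le\frac2n,\qquad\bar\Psi\le\frac2n+\Gamma\le\frac4n .$$

In every case, $\bar F\le f^\star+\varepsilon$ and $10\bar\Psi+6\Gamma\le60M/n$. Lemma 3.2(ii) now gives $F(z)\le f^\star+\varepsilon$ and $D(z)\le234M^2/n\le\delta^2$. The algorithm makes $4In(J+1)$ evaluations. ∎

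## 4. Application to Simple Bilevel Optimization

Consider minimizing $f$ over the minimizers of a convex function $\varphi$. A *smooth bilevel instance* is an instance in a Euclidean space with $I=1$, $R=1$, and $T^{(1)}=\mathrm{Id}-\nabla\varphi$, where $\nabla\varphi$ and $\nabla f$ are $1$-Lipschitz. The usual goal is a point $z$ with
$$f(z)\le f^\star+\varepsilon,\qquad\varphi(z)\le\min\varphi+\zeta.\tag{12}$$

**Theorem 4.1** *Let $0<\varepsilon\le1/50$ and $0<\zeta\le1/3000$. If a prescribed method with $N$ evaluations of $\nabla\varphi$ achieves* (12) *on every smooth bilevel instance, then*
$$N+1>\frac1{405\sqrt{\varepsilon\zeta}}.$$
*Conversely, some prescribed method achieves* (12) *on every such instance with $N=\lceil4/\sqrt{\varepsilon\zeta}\rceil$.*

Accelerated regularization methods give inner and outer rates whose product has order $N^{-2}$ [10, 15], and the converse statement is their standard argument. The new part is the lower bound, which shows that no prescribed method improves this product. The adaptive method of [18] needs only $O(\varepsilon^{-1/2}+\zeta^{-1/2})$ evaluations up to logarithmic factors. For $\zeta=\varepsilon$, prescribing the coefficients therefore squares the complexity, up to such factors.

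*Proof.* Suppose that $m:=N+1\le1/(405\sqrt{\varepsilon\zeta})$. Put
$$c:=\frac1{4\sqrt m},\quad\rho:=\frac18,\quad\gamma:=\sqrt{32\varepsilon}<1,\quad\mu:=2560\zeta<1,\quad\tau:=\frac{\mu\gamma^2\rho^2}2=640\varepsilon\zeta .$$
The assumption on $m$ gives $2\tau\le c^2/(8m)$. On $\mathbb R^m\times\mathbb R$, define the following variant of the quadratic in [12, Section 2.1]:
$$Q(v,h):=\frac18\Big[(v_1-c)^2+\sum_{j<m}(v_{j+1}-v_j)^2\Big]+\frac\mu2h^2 .$$
Its Hessian has norm at most one, so $\|\nabla Q\|^2\le2Q$. By the Cauchy–Schwarz inequality,
$$Q(v,h)\ge\frac{(v_j-c)^2}{8m}+\frac\mu2h^2\quad(j=1,\dots,m).\tag{13}$$

We flatten $Q$ near its minimum. Let $\chi(0):=0$ and $\chi'(s):=\frac15\min\{1,\max\{0,s/\tau-1\}\}$, and put $\varphi:=\chi\circ Q$. This function is convex, and its gradient is locally Lipschitz. Outside the surfaces $Q=\tau$ and $Q=2\tau$,
$$\|\nabla^2\varphi\|\le\chi'(Q)+\chi''(Q)\|\nabla Q\|^2\le\tfrac15+\tfrac45=1 .$$
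Hence $\nabla\varphi$ is $1$-Lipschitz. We have $\min\varphi=0$, and (13) shows that
$$\operatorname{argmin}\varphi=\{Q\le\tau\}\subset[0,2c]^m\times[-\gamma\rho,\gamma\rho].$$
The point $((c,\dots,c),-\gamma\rho)$ belongs to this set.

Take the data (4) with $\beta=2c$, $m'=1$, and $t\in\{1,\gamma\}$. Both choices give smooth bilevel instances, with $f^\star=-t\gamma\rho$. If $v\in V_N$, then $v_m=0$, and (13) gives
$$Q(v,h)\ge2\tau+\frac\mu2h^2.\tag{14}$$
At such points $\nabla\varphi=\nabla Q/5$, so Lemma 3.1 applies. The output is thus $z=(v,t\theta)$, with $v\in V_N$ and $\theta$ independent of $t$.

If $\theta\ge-\rho/2$, then $f(z)-f^\star\ge\gamma^2\rho/2=2\varepsilon$ on the instance $t=\gamma$. If $\theta<-\rho/2$, then on the instance $t=1$, (14) gives
$$\varphi(z)\ge\frac{Q(z)-2\tau}5>\frac{\mu\rho^2}{40}=\zeta .$$
In either case (12) fails.

For the converse, apply FISTA, which is a prescribed method, to $\Phi:=\varphi+(\zeta/4)f$ over $X^{(1)}$ with step size $1/2$. Proposition 2.2 gives
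$$\varphi(z)-\min\varphi+\frac\zeta4\big(f(z)-f^\star\big)\le\frac4{(N+1)^2}\le\frac{\varepsilon\zeta}4 .$$
Since $\varphi(z)\ge\min\varphi$ and $f(z)-f^\star\ge-2$, both inequalities in (12) follow. ∎

## 5. Conclusion

We determined, up to absolute constants, the dimension-free complexity of prescribed methods for Lipschitz convex minimization over the common fixed points of at least two firmly nonexpansive mappings. The averaged incremental subgradient method is optimal in this class, so no schedule, momentum term, or anchor fixed in advance improves its order. For bounding sets of fixed radius, a single data-dependent choice of weights gives a polynomial improvement. The same rescaling argument shows that the trade-off between inner and outer accuracy in smooth simple bilevel optimization is unavoidable for prescribed methods.
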